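# Digital signatures with single-qubit shadows at optimal noise tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows of a secret random circuit can serve as the public key of a signature scheme. The security theorem of Niroula et al. for this scheme tolerates an infidelity of order $1/\tau$, where the relaxation time $\tau$ is known for their circuits only numerically and grows at least linearly with the number of qubits $n$. We remove this restriction using nothing but random single-qubit Pauli measurements. Every sufficiently anticoncentrated state can be certified against arbitrary noise with $\tau=3/2$ from a number of shots independent of $n$, and with $\tau=1+\alpha$ from $n^{O(\log(1/\alpha))}$ shots. This covers brickwork and all-to-all random circuits with $O(n\log n)$ gates. Both the constant $3/2$ and the order of the exponent are optimal for single-qubit measurements chosen in advance and independently of the target. Under a no-learning assumption, the resulting signatures are secure at any constant fidelity under global depolarizing noise, and at fidelities approaching the limiting value $1/2$ under general noise.

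---

The apparent hardness of learning quantum circuits gives a basis for cryptography that need not involve one-way functions [2]. Measuring the output of a secret circuit makes the public data classical, provided that the measurement record can later be checked against any claimed circuit [3, 4]. Niroula et al. [1] developed this idea into a signature scheme for noisy hardware. The noise that such a scheme survives is set by its certification test. We say that a test has ratio $\tau$ if it separates infidelity at most $\varepsilon_1$ from infidelity at least $\varepsilon_2$ whenever $\tau\varepsilon_1<\varepsilon_2$.

Entangling the whole register before measurement gives $\tau=1$ [5, 6], but the extra gates add noise of their own. Huang, Preskill and Soleimanifar [7] showed that single-qubit measurements certify Haar-typical states with $\tau=O(n^2)$. Ref. [1] lowers the ratio by applying a Clifford circuit to $m$ qubits. Its security theorem assumes a bound on $\tau$ for every circuit in the ensemble, and its test always has $\tau\ge n/m$ (Proposition 2 below). Gupta, He and O'Donnell [8] certify all pure states with adaptive measurements and prove that nonadaptive ones cannot do so efficiently. Their measurements depend on the target, which in a signature scheme is the secret.

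Constant ratios were obtained recently. Coladangelo, Li, Slote and Wu [9] reach $2+o(1)$ with one measurement on $O(\log n)$ qubits. Coladangelo, Li and Slote [10] and Du et al. [11] reach a constant with Pauli measurements alone. These theorems concern Haar-typical states and, in Ref. [11], random graph states. The former cannot be prepared efficiently and the latter are easy to learn, so neither can serve as a key. For random circuits, Ref. [11] gives numerical evidence, and Ref. [9] conjectures that its test works at depth $n^2$.

In this work we prove robust certification for random circuits, already at logarithmic depth, and we determine the best possible ratio. Our only hypothesis is a bound on one number, the collision probability of the target in a random Pauli basis. Formal statements and complete proofs are in the Supplementary Material (SM).

## Digital signatures

We keep the layout of Refs. [1, 2]. The signer holds two circuits and signs a bit by revealing one of them. The public key lists the outcomes of measuring each qubit of the two noisy output states in a random Pauli basis, over $T$ shots.

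Let $F_{\rm hon}$ be the fidelity of the laboratory state with the honest state. Let $F_{\rm adv}$ bound its fidelity with any circuit state that a forger can find. The security theorem of Ref. [1], in its noise-aware form, requires
$$1-F_{\rm hon}\le\frac{1-F_{\rm adv}}{2\tau},\qquad\text{where }\tau\ge n/m .$$
We show that $1-F_{\rm hon}<\frac23(1-F_{\rm adv})$ suffices with $T=O(n+\log|\mathcal C|)$ shots, where $\mathcal C$ is the set of circuits. With polynomially many shots, any constant gap $F_{\rm hon}>F_{\rm adv}$ suffices (Theorem 2). No assumption on relaxation times remains.

Suppose, as in Ref. [1], that it is hard to learn a circuit to fidelity $0.01$. For all large $n$ and general noise, the two versions of our scheme then work above honest fidelities $0.64$ and $0.55$, respectively. For global depolarizing noise, the shorter key works at every constant fidelity (Corollary 1).

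## Shadow overlap

Let $\mathcal Z(\psi)$ be $2^n$ times the probability that two copies of $\psi$ give the same outcome in a common random Pauli basis. Up to exponentially small terms, $\mathcal Z\ge2$ for every pure state, and the Haar average is $2$.

We prove that if $\mathcal Z(\psi)\le2+1/\mathrm{polylog}(n)$, then there is a bounded score $\omega$ of a single shot with
$$F-\gamma\le\mathbb E[\omega]\le F+\tfrac13(1-F)+\gamma$$
for every laboratory state. Here $F$ is its fidelity with $\psi$ and $\gamma>0$ is any constant. If $\mathcal Z(\psi)\le 2+1/\mathrm{poly}(n)$, polynomially bounded scores replace $1/3$ by any positive constant (Theorem 1). The fidelity itself can then be estimated.

| Reference | Generic targets covered | Largest measurement | Ratio $\tau$ | Shots at fixed accuracy |
|---|---|---|---|---|
| [7] | Haar-typical | 1 qubit | $O(n^2)$ | $\mathrm{poly}(n)$ |
| [1] | conditional on a bound for $\tau$ | $m$ qubits | $\ge n/m$ | $O(\tau^2+2^m\tau)$ |
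| [9] | Haar-typical | $O(\log n)$ qubits | $2+o(1)$ | $O(1)$ |
| [10, 11] | Haar-typical; random graph states [11] | 1 qubit | $O(1)$ | $O(1)$ |
| This work | all anticoncentrated states | 1 qubit | $3/2$ | $O(1)$ |
| This work | all anticoncentrated states | 1 qubit | $1+\alpha$ | $n^{O(\log(1/\alpha))}$ |

The last two rows are tight for single-qubit measurements chosen in advance and independently of the target (Theorem 3). Any ratio below $3/2$ needs $\Omega(n)$ shots. Estimating the fidelity to a small fixed error $\alpha$ needs $n^{\Omega(\log(1/\alpha))}$ shots.

## Outlook

These results are asymptotic. Their constants are too large to say anything about the 32-qubit experiment of Ref. [1], and we do not analyze the block-structured ensemble used there. Our verifier takes time $2^{O(n)}$, with a larger exponent than the verifier of Ref. [1]. For ratio $3/2$, the number of shots is polynomial in $1/\gamma$, and we have not reached the quadratic dependence of Ref. [10]. Reducing these costs is the natural next step. The hardness of learning remains an assumption, as it is in Refs. [1, 2].

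## Methods

Like Du et al. [11], we set aside a few qubits, condition on random Pauli outcomes on the rest, and compare the conditional states. The overlap of the two conditional vectors is a function of the outcome. Its Fourier coefficients are the amplitudes $\langle\psi|P|\phi\rangle$ of Pauli errors $P$. An error of weight $w$ is diagonal in the chosen basis with probability $3^{-w}$, which explains the constant $1/3$. An alternating sum cancels the errors of small weight. This step is related to the use of population recovery for Pauli channels by Flammia and O'Donnell [14].

The main difficulty is to control errors of large weight for all laboratory states at once, knowing only a second moment of the target. We average over the bases on a sparse random set of qubits. This shrinks the relevant operator, while keeping it close enough to a commuting algebra for the collision probability to control it. Combining all densities of the random set gives an $L^1$ bound.

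Grothendieck factorization [15] then gives an $L^2$ bound after a small set of outcomes is discarded. Le, Levina and Vershynin [16] used this factorization in a similar way to regularize sparse random graphs.

---

# Supplementary Material

## I. Digital signature from single-qubit shadows

We write $\psi$ for both a unit vector on $n\ge3$ qubits and its density matrix. For a Pauli string $P$, let $|P|$ be its weight and let $\langle P\rangle=\langle\psi|P|\psi\rangle$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

A *record* of a state $\rho$ consists of a uniformly random basis $b\in\{X,Y,Z\}^n$ and the outcome $x\in\{\pm1\}^n$ of measuring $\rho$ in that basis. We denote the corresponding basis vector by $|b,x\rangle$.

**Definition 1 (Collision excess).** Set
$$\mathcal Z(\psi)=2^n\,\mathbb E_b\sum_x|\langle b,x|\psi\rangle|^4,\qquad \Delta(\psi)=\mathcal Z(\psi)-2+2(8/9)^{n/2}.$$

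Lemma 1 will show that $\Delta>0$. For even $k\ge0$, set
$$s_k=\max_{w\ge1}\,3^{-w}\binom{w-1}{k}.$$
Then $s_0=1/3$ and $s_2=1/27$. Summing over $w$ gives $s_k\le2^{-k-1}$.

**Theorem 1 (Certification).** There is an absolute constant $K$ with the following property. Let $k\ge0$ be even and let $0<\gamma\le1/2$. Call $\psi$ *$(k,\gamma)$-admissible* if
$$\Delta(\psi)\le\Big(\frac{\gamma}{n^k\ln n}\Big)^{K}.$$
For every admissible $\psi$ there is a real function $\omega_\psi$ of one record such that:

1. $|\omega_\psi|\le\omega_{\max}$, where $\omega_{\max}=(n^k/\gamma)^{O(1)}$ does not depend on $\psi$.
2. For every state $\rho$, with $F=\langle\psi|\rho|\psi\rangle$,
$$F-\gamma\le\mathbb E_\rho[\omega_\psi]\le F+s_k(1-F)+\gamma. \tag{1}$$
3. For $\rho=I/2^n$, $|\mathbb E_\rho[\omega_\psi]|\le\gamma$.

Given the amplitudes of $\psi$, both $\Delta(\psi)$ and $\omega_\psi$ can be computed with $2^{O(n)}$ arithmetic operations.

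The ratio of this test is $1/(1-s_k)$. The proof occupies Sec. II.

Now fix an efficiently samplable distribution on a finite set $\mathcal C$ of circuits. Write $\psi_C=C|0^n\rangle$, and let $\sigma_C$ be the state that the signer's device actually prepares. Shots are independent. We assume that $\sigma_C$ can be prepared efficiently from $C$.

> **Protocol 1 (Signature of one bit).** The parameters are $k$, $\gamma$, $T$ and a threshold $\omega_{\rm th}$.
>
> - **SKGen.** Draw independent circuits $C^0,C^1$.
> - **PKGen.** Publish $T$ records of $\sigma_{C^0}$ and $T$ records of $\sigma_{C^1}$.
> - **Sign.** The signature of the bit $\beta$ is $C^\beta$.
> - **Ver.** Given $(\beta,D)$, reject unless $D\in\mathcal C$ and $\psi_D$ is $(k,\gamma)$-admissible. Otherwise, accept if the average of $\omega_{\psi_D}$ over the records for $\beta$ is at least $\omega_{\rm th}$.

### A. Security of single-bit signatures

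**Definition 2 (No-learning).** The assumption $\mathrm{CNL}(T,\varepsilon,\eta)$ states the following. An efficient algorithm that receives $T$ copies of $\sigma_C$, for random $C$, outputs some $D\in\mathcal C$ with $|\langle\psi_D|\psi_C\rangle|^2\ge1-\varepsilon$ with probability at most $\eta$.

If $\sigma_C=\mathcal N(\psi_C)$ for an efficient channel $\mathcal N$ independent of $C$, this follows from the noiseless assumption of Refs. [1, 2], because a learner can apply $\mathcal N$ itself. For noise that depends on $C$, the assumption has to refer to $\sigma_C$, since such noise could write the key into the output.

Let $F_{\rm hon}$ and $F_{\rm adv}$ be numbers in $[0,1]$ such that, for all $C,D\in\mathcal C$,
$$\langle\psi_C|\sigma_C|\psi_C\rangle\ge F_{\rm hon},\qquad \langle\psi_D|\sigma_C|\psi_D\rangle\le F_{\rm adv}\ \text{ whenever }\ |\langle\psi_D|\psi_C\rangle|^2<1-\varepsilon .$$
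Let $p_{\rm bad}$ be the probability that $\psi_C$ is not admissible. It is bounded in Sec. III.

**Theorem 2 (Security).** Let $k\ge0$ be even, and suppose that
$$\Gamma:=(1-s_k)(1-F_{\rm adv})-(1-F_{\rm hon})>0 .$$
Run Protocol 1 with $\gamma=\Gamma/4$, $\omega_{\rm th}=F_{\rm hon}-2\gamma$, and
$$T=\big\lceil2\omega_{\max}^2\gamma^{-2}\ln(1/\delta)\big\rceil=(n^k/\Gamma)^{O(1)}\ln(1/\delta),\qquad 0<\delta\le\tfrac12 .$$
Then an honest signature is accepted with probability at least $1-\delta-p_{\rm bad}$. If $\mathrm{CNL}(T,\varepsilon,\eta)$ holds, then for each $\beta$, an efficient forger who holds the public key and $C^{1-\beta}$ produces an accepted signature of $\beta$ with probability at most $|\mathcal C|\delta+\eta$.

*Proof.* Fix $C=C^\beta$. If $\psi_C$ is admissible, its score has mean at least $\omega_{\rm th}+\gamma$, by Eq. (1). Hoeffding's inequality bounds the probability of rejection by $\exp(-T\gamma^2/2\omega_{\max}^2)\le\delta$.

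Call $D$ far if $|\langle\psi_D|\psi_C\rangle|^2<1-\varepsilon$. An inadmissible $D$ is always rejected. A far admissible $D$ has mean score at most
$$F_{\rm adv}+s_k(1-F_{\rm adv})+\gamma=F_{\rm hon}-3\gamma=\omega_{\rm th}-\gamma .$$
By Hoeffding's inequality and a union bound, the probability that the public key accepts any far circuit is at most $|\mathcal C|\delta$.

A learner with $T$ copies of $\sigma_C$ can measure them, generate the other half of the key, and run the forger. Hence the forger outputs a circuit that is not far with probability at most $\eta$. ∎

**Corollary 1.** The conclusions of Theorem 2 hold in each of the following cases.

(a) The noise is arbitrary, and $F_{\rm hon}$ and $\varepsilon$ are constants with $F_{\rm hon}>(1+\sqrt{1-\varepsilon})/2$. Here $T=\mathrm{poly}(n)\ln(1/\delta)$. If moreover $F_{\rm hon}>(3+2\sqrt{1-\varepsilon})/5$, then $T$ is a constant times $\ln(1/\delta)$.

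(b) $\sigma_C=p\,\psi_C+(1-p)I/2^n$ for any $p>0$. Here $T=(2/p\varepsilon)^{O(1)}\ln(1/\delta)$.

*Proof.* (a) The sum of the projectors $\psi_C$ and $\psi_D$ has norm $1+|\langle\psi_D|\psi_C\rangle|$. So we may take $F_{\rm adv}=1+\sqrt{1-\varepsilon}-F_{\rm hon}$. The first condition gives $\Gamma>0$ for a large constant $k$. The second gives $\Gamma>0$ for $k=0$.

(b) Take $k=0$, $\gamma=p\varepsilon/6$ and $\omega_{\rm th}=p-2\gamma$. Apply items 2 and 3 of Theorem 1 to the two components of $\sigma_C$. The honest mean is at least $p-\gamma$. The mean for a far circuit is at most $p(1-2\varepsilon/3)+\gamma=p-3\gamma$. The proof of Theorem 2 now applies unchanged. ∎

The threshold in (a) tends to $1/2$ as $\varepsilon\to1$, and this value cannot be passed. Consider noise that replaces the state, with probability $1/2$, by $\psi_D$ for an independent random circuit $D$ known to the forger. The laboratory state is then symmetric in $C$ and $D$. For any key-independent measurement and any verifier, $D$ is accepted as often as $C$.

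## II. Shadow overlap for anticoncentrated states

Throughout this section, set
$$d=\lceil K_0\ln(n^k/\gamma)\rceil,\qquad \ell=d+\lceil4\ln\ln n\rceil>d,$$
where $K_0$ is an absolute constant chosen at the end of the proof. Given $K_0$, we choose $K$ so large that admissibility implies
$$\Delta(\psi)\le3^{-12\ell}. \tag{2}$$
The constants in Lemmas 1–5 do not depend on $K_0$.

Norms of functions refer to the uniform probability measure. For operators, $\|H\|_p^p=2^{-n}\operatorname{tr}|H|^p$. We use three published facts.

- **Bonami's inequality** [17, Ch. 9]. A function of degree at most $j$ on $\{\pm1\}^N$ satisfies $\|f\|_4\le3^{j/2}\|f\|_2$.
- **Hypercontractivity on product spaces** [17, Ch. 10]. On a product of uniform six-point spaces, a sum of functions of at most $j$ coordinates each satisfies $\|f\|_4\le(\sqrt3\cdot6^{1/4})^j\|f\|_2$.
- **The little Grothendieck theorem** [15, Sec. 5]. Let $\Omega$ be finite, and let $V$ be a linear map from $\mathbb C^\Omega$ to a Hilbert space with $\|Vg\|\le\xi\|g\|_\infty$. Then there is $u\ge0$ with $\mathbb Eu\le(4/\pi)\xi^2$ and $\|Vg\|^2\le\mathbb E[u|g|^2]$ for all $g$.

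The first two facts extend to complex functions, since $\|f\|_4^2\le\|\mathrm{Re}f\|_4^2+\|\mathrm{Im}f\|_4^2$.

We also need an elementary inequality. If $H^\dagger H$ lies in the span of a set $\mathcal G$ of Pauli strings, then
$$\|H\psi\|^2\le\|H\|_2^2+\|H\|_4^2\Big(\sum_{P\in\mathcal G\setminus\{I\}}\langle P\rangle^2\Big)^{1/2}. \tag{3}$$
Indeed, the coefficient of $I$ in $H^\dagger H$ is $\|H\|_2^2$, and the squares of all its coefficients sum to $\|H\|_4^4$. Equation (3) follows by Cauchy–Schwarz.

### A. Collision probabilities of subsystems

For a set $V$ of qubits, define
$$\chi(V)=\sum_{P\ne I,\ \mathrm{supp}P\cap V=\emptyset}3^{-|P|}\langle P\rangle^2 .$$

**Lemma 1.** Every pure state satisfies $\Delta\ge(8/9)^{n/2}$. Under Eq. (2), we have $n\ge200\ell$ and
$$\chi(V)\le2\cdot2^{-\min(|V|,\,12\ell)}\qquad\text{for all }V. \tag{4}$$

*Proof.* We use the standard relation between randomized measurements and purities [18]. Let $\psi_S$ be the reduced state on $S$. Then $\sum_{\mathrm{supp}P\subseteq S}\langle P\rangle^2=2^{|S|}\operatorname{tr}\psi_S^2$. Average this identity over a set $S$ that contains each qubit outside $V$ independently with probability $1/3$. The result is
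$$1+\chi(V)=(2/3)^{n-|V|}\sum_{S\cap V=\emptyset}\operatorname{tr}\psi_S^2 . \tag{5}$$
By Parseval's identity, $\mathcal Z=1+\chi(\emptyset)$.

Since $\psi$ is pure, we can write $\operatorname{tr}\psi_S^2=\max(2^{-|S|},2^{|S|-n})+a_S$ with $a_S\ge0$. The maximum is at least $2^{-|S|}+2^{|S|-n}-2^{-n/2}$. Equation (5) with $V=\emptyset$ therefore gives
$$\mathcal Z\ge2-(8/9)^{n/2}+(2/3)^n\sum_Sa_S,\qquad\text{that is,}\qquad \Delta\ge(8/9)^{n/2}+(2/3)^n\sum_Sa_S .$$
Together with Eq. (2), this gives $n\ge24\ell\ln3/\ln(9/8)\ge200\ell$.

The maximum is also at most $2^{-|S|}+2^{|S|-n}$. Hence Eq. (5) gives
$$\chi(V)\le2^{-|V|}+(3/2)^{|V|}\Delta .$$
This proves Eq. (4) for $|V|\le12\ell$. The general case follows because $\chi$ does not increase when $V$ grows. ∎

### B. Errors of large weight

Fix any set $A$ of $12d$ qubits. Let $B$ be its complement, and let $N=|B|\ge188\ell$. From now on, $(b,x)$ ranges over $\Omega=\{X,Y,Z\}^B\times\{\pm1\}^B$.

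For $S\subseteq B$, write $x^S=\prod_{i\in S}x_i$. Let $b^S$ be the Pauli string equal to $b_i$ on each $i\in S$ and to $I$ elsewhere. A function $g:\Omega\to\mathbb C$ has an expansion $g(b,x)=\sum_S\hat g_b(S)x^S$. Define
$$\mathrm{Op}(g)=\mathbb E_b\sum_S\hat g_b(S)\,b^S .$$
For $h:\{0,\dots,N\}\to\mathbb R$, let $M_h$ multiply each coefficient $\hat g_b(S)$ by $h(|S|)$. Define the seminorm
$$[h]=\sup_{\|g\|_\infty\le1}\|\mathrm{Op}(M_hg)\,\psi\| .$$

Our goal is to bound $[\mathbf 1_{w\ge d}]$. We first treat the binomial multipliers
$$h_{y,j}(w)=\binom wj y^j(1-y)^{w-j}=\Pr[\mathrm{Bin}(w,y)=j].$$
Set $y_d=0$, $y_j=60j/N$ for $d<j\le\ell$, and $y_{\ell+1}=1$. This sequence is increasing.

**Lemma 2.** For $d\le j\le\ell$ and $y_j\le y\le1$,
$$[h_{y,j}]\le2\min(1,\sqrt{Ny})\,(2/3)^j .$$

*Proof.* Fix $g$ with $\|g\|_\infty\le1$. Place the qubits of $B$ independently into sets $J_0,J_1,J_2$, with probabilities $y/4$, $1-y$ and $3y/4$. This partition $J$ is independent of $b$.

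Call $S$ *selected* if $S\cap J_0=\emptyset$ and $|S\cap J_2|=j$. This event has probability $(3/4)^jh_{y,j}(|S|)\le(3/4)^j$. Define
$$H_b=\sum_{S\text{ selected}}\hat g_b(S)\,b^S,\qquad H=\mathbb E[H_b\mid J,b_{J_1}] .$$
Then
$$\mathbb EH=(3/4)^j\,\mathrm{Op}(M_{h_{y,j}}g). \tag{6}$$
We bound the three quantities in Eq. (3) for this $H$.

*The 2-norm.* A Pauli string $P$ that occurs in $H$ has a selected support $S$ and agrees with $b$ on $S\cap J_1$. Its coefficient is $\mathbb E[\hat g_b(S)\mathbf 1_{b^S=P}\mid J,b_{J_1}]$. The event $b^S=P$ has conditional probability $3^{-j}$. By Cauchy–Schwarz, the squared modulus of the coefficient is at most
$$3^{-j}\,\mathbb E\big[|\hat g_b(S)|^2\mathbf 1_{b^S=P}\mid J,b_{J_1}\big].$$
Summing over $P$ and averaging gives
$$\mathbb E\|H\|_2^2\le3^{-j}\,\mathbb E_b\sum_S\Pr[S\text{ selected}]\,|\hat g_b(S)|^2\le4^{-j}.$$

*The 4-norm.* The eigenvalues of $H_b$ are the values of $\sum_{S\text{ selected}}\hat g_b(S)x^S$, with each $x$ counted equally. This function is obtained from $g(b,\cdot)$ by averaging over $x_{J_0}$ and then taking the part of degree $j$ in $x_{J_2}$. For each fixed $x_{J_1}$, it has 2-norm at most $1$ as a function of $x_{J_2}$. Bonami's inequality gives $\|H_b\|_4\le3^{j/2}$. By convexity, $\|H\|_4^2\le3^j$.

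*The Pauli support.* Let $\mathcal G$ consist of the strings that are $I$ on $A\cup J_0$, are $I$ or $b_i$ on each $i\in J_1$, and have at most $2j$ nonidentity factors in $J_2$. Then $H^\dagger H$ lies in the span of $\mathcal G$. Given $J$, a string $P$ that meets the first and third conditions belongs to $\mathcal G$ with probability
$$3^{-|\mathrm{supp}P\cap J_1|}\le9^j\,3^{-|P|}.$$
Consequently,
$$\mathbb E\Big[\sum_{P\in\mathcal G\setminus\{I\}}\langle P\rangle^2\ \Big|\ J\Big]\le9^j\chi(A\cup J_0).$$

Equation (3) and Jensen's inequality now give
$$\mathbb E\|H\psi\|^2\le4^{-j}+9^j\,\mathbb E\sqrt{\chi(A\cup J_0)} .$$
Since $j\ge1$, the operator $H$ vanishes unless $J_2\neq\emptyset$. That event has probability at most $\min(1,Ny)$. By Eq. (6) and Cauchy–Schwarz,
$$[h_{y,j}]^2\le\min(1,Ny)\Big((4/9)^j+16^j\,\mathbb E\sqrt{\chi(A\cup J_0)}\Big). \tag{7}$$

We have $\mathbb E\,2^{-|J_0|/2}=\big(1-\tfrac y4(1-2^{-1/2})\big)^N\le e^{-Ny/15}$. Lemma 1 therefore gives
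$$16^j\,\mathbb E\sqrt{\chi(A\cup J_0)}\le\sqrt2\,\big(16^j\,64^{-d}e^{-Ny/15}+16^j\,64^{-\ell}\big).$$
The second term in the parentheses is at most $4^{-j}$. The first is at most $4^{-j}$ if $j=d$, and at most $(16e^{-4})^j$ if $j>d$. All these bounds are below $(4/9)^j$. Since $1+2\sqrt2<4$, Eq. (7) proves the lemma. ∎

**Lemma 3.** $[\mathbf 1_{w\ge d}]=O((3/4)^d)$.

*Proof.* Let $\bar h_{y,j}(w)=\Pr[\mathrm{Bin}(w,y)\ge j]$. For $j\ge1$,
$$\partial_y\bar h_{y,j}=\frac jy\,h_{y,j},\qquad \bar h_{y,j}-\bar h_{y,j+1}=h_{y,j},\qquad \bar h_{0,j}=0,\qquad \bar h_{1,j}=\mathbf 1_{w\ge j}.$$
Telescoping gives the exact identity
$$\mathbf 1_{w\ge d}=\sum_{j=d}^{\ell}\int_{y_j}^{y_{j+1}}\frac jy\,h_{y,j}\,dy+\sum_{j=d}^{\ell-1}\big(h_{1,j}-h_{y_{j+1},j}\big).$$
Lemma 2 applies to every multiplier on the right. The integral $\int_{y_j}^{y_{j+1}}\frac jy\min(1,\sqrt{Ny})\,dy$ is at most

- $d\,(2+\ln(60d+60))$ for $j=d$,
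- $j\ln(1+1/j)\le1$ for $d<j<\ell$,
- $\ell\ln n$ for $j=\ell$.

The triangle inequality gives
$$[\mathbf 1_{w\ge d}]=O\big(d^2(2/3)^d+\ell\,(2/3)^\ell\ln n\big)=O\big((3/4)^d+(3/4)^\ell\ln n\big).$$
Finally, $(3/4)^{\ell-d}\le1/\ln n$, because $(3/4)^4<1/e$. ∎

### C. Errors of small weight

Let $\phi$ be a unit vector. For a Pauli string $P$ supported in $B$, put $c_P=\langle\psi|P|\phi\rangle$. Sums involving $c_P$ run over such strings.

**Lemma 4.** $\sum_{|P|<d}|c_P|^2\le1+2^{-d}$.

*Proof.* Let $V$ be a uniformly random set of $12\ell$ qubits. It misses the support of a string of weight $w\le2d$ with probability at least $(1-14\ell/n)^w\ge0.9^w$. Averaging Eq. (4) over $V$ gives
$$\sum_{0<|P|\le2d}\langle P\rangle^2\le(10/3)^{2d}\cdot2\cdot2^{-12\ell}.$$

Let $H=\sum_{|P|<d}c_PP$. Equivalently, $H=\mathbb E_b\sum_{|S|<d}3^{|S|}c_{b^S}\,b^S$. Convexity and Bonami's inequality give
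$$\|H\|_4\le3^{d/2}\Big(\mathbb E_b\sum_{|S|<d}9^{|S|}|c_{b^S}|^2\Big)^{1/2}=3^{d/2}\Big(\sum_{|P|<d}3^{|P|}|c_P|^2\Big)^{1/2}\le3^d\|H\|_2 .$$
By Eq. (3) and $\ell>d$,
$$\|H\psi\|^2\le\big(1+\sqrt2\cdot30^d\,64^{-\ell}\big)\|H\|_2^2\le(1+2^{-d})\|H\|_2^2 .$$
On the other hand, $\sum_{|P|<d}|c_P|^2=\|H\|_2^2=\langle H\psi|\phi\rangle\le\|H\psi\|$. The two inequalities together prove the claim. ∎

### D. Discarding exceptional outcomes

Define the conditional overlap
$$f_\phi(b,x)=2^N\langle\psi|\big(|b,x\rangle\langle b,x|\otimes I_A\big)|\phi\rangle=\sum_Sc_{b^S}\,x^S .$$
The superscripts $<d$, $\ge d$ and $=w$ denote the parts of a function with the indicated degree in $x$.

**Lemma 5.** There is a set $W\subseteq\Omega$, depending only on $\psi$, with two properties. First, $2^N\|\langle b,x|\psi\rangle\|^2\le2^d$ on $W$. Second, for every unit vector $\phi$,
$$\|\mathbf 1_Wf_\phi-f_\phi^{<d}\|_2=O\big((3/4)^{d/8}\big).$$

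*Proof.* Let $\xi=O((3/4)^d)$ be the upper bound in Lemma 3. Apply the little Grothendieck theorem to $g\mapsto\mathrm{Op}(g^{\ge d})\psi$. It yields $u\ge0$ with
$$\mathbb Eu\le2\xi^2,\qquad \|\mathrm{Op}(g^{\ge d})\psi\|^2\le\mathbb E[u|g|^2]\quad\text{for all }g. \tag{8}$$
Let $W$ be the set on which both $u\le\xi$ and $2^N\|\langle b,x|\psi\rangle\|^2\le2^d$. The function $2^N\|\langle b,x|\psi\rangle\|^2$ has mean $1$. By Markov's inequality, the complement of $W$ has measure $\mu\le2\xi+2^{-d}$.

We have
$$\mathbf 1_Wf_\phi-f_\phi^{<d}=\mathbf 1_Wf_\phi^{\ge d}-\mathbf 1_{W^c}f_\phi^{<d}.$$
For the first term, put $g=\mathbf 1_Wf_\phi^{\ge d}$. By Parseval's identity and Eq. (8),
$$\|g\|_2^2=\mathbb E[\bar g\,f_\phi^{\ge d}]=\langle\mathrm{Op}(g^{\ge d})\psi|\phi\rangle\le\sqrt\xi\,\|g\|_2 .$$
So $\|g\|_2\le\sqrt\xi$.

For the second term, let $w<d$. Lemma 4 gives
$$\|f_\phi^{=w}\|_2^2=3^{-w}\sum_{|P|=w}|c_P|^2\le2\cdot3^{-w}.$$
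Each term of $f_\phi^{=w}$ depends on only $w$ of the six-valued coordinates $(b_i,x_i)$. Hypercontractivity gives $\|f_\phi^{=w}\|_4\le\sqrt2\cdot6^{w/4}$. We apply Hölder's inequality and bound a minimum by a geometric mean:
$$\|\mathbf 1_{W^c}f_\phi^{=w}\|_2\le\sqrt2\,\min\big(3^{-w/2},\,\mu^{1/4}6^{w/4}\big)\le\sqrt2\,\mu^{1/8}(2/3)^{w/8}.$$
The sum over $w$ is $O(\mu^{1/8})$. ∎

### E. The score

Let $q(w)=\sum_{i=0}^k(-1)^i\binom wi$. Then $q(0)=1$. Since $k$ is even, $q(w)=\binom{w-1}k$ for $w\ge1$.

For $R\subseteq B$, let $x^{(R)}$ be $x$ with the signs in $R$ flipped, and let $(\Phi_Rg)(b,x)=g(b,x^{(R)})$. The operator $\prod_{i\in U}\frac12(1-\Phi_{\{i\}})$ projects onto the characters $x^S$ with $S\supseteq U$. Hence
$$M_q=\sum_{|U|\le k}(-1)^{|U|}\prod_{i\in U}\frac{1-\Phi_{\{i\}}}2=\sum_{|R|\le k}\kappa_R\Phi_R,\qquad \sum_R|\kappa_R|\le\sum_{i\le k}\binom Ni\le n^k . \tag{9}$$
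The second equality defines the real numbers $\kappa_R$. Define vectors on $A$ by
$$|v_{b,x}\rangle=2^{N/2}\,\mathbf 1_W(b,x)\,\langle b,x|\psi\rangle .$$

> **Protocol 2 (Score of one record).** Let $o$ be a record on all $n$ qubits, and let $|o_i\rangle$ be the observed state of qubit $i$.
>
> 1. For each $R\subseteq B$ with $|R|\le k$, form the following operator on $R\cup A$:
> $$L_R=\mathbb E_{b_R}\sum_{x_R}|b_R,x_R\rangle\langle b_R,-x_R|\otimes|v_{b,x}\rangle\langle v_{b,x^{(R)}}| .$$
> On $B\setminus R$, the values of $(b,x)$ are read from $o$. On $R$, they are summation variables.
> 2. Output
> $$\omega_\psi(o)=\mathrm{Re}\sum_R\kappa_R\operatorname{tr}\Big[L_R\bigotimes_{i\in R\cup A}\big(3|o_i\rangle\langle o_i|-I\big)\Big].$$

*Proof of Theorem 1.* For fixed $b_R$, the sum in $L_R$ has at most one nonzero block in each block row and block column. Each block has operator norm at most $2^d$, so the same bound holds for $L_R$. The operator $3|o_i\rangle\langle o_i|-I$ has trace norm $3$. Thus
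$$|\omega_\psi|\le n^k\,2^d\,3^{k+12d}=(n^k/\gamma)^{O(1)},$$
which is item 1.

Both sides of each inequality in Eq. (1) are affine in $\rho$, so it suffices to treat a pure state $\phi$. Conditioned on the record on $B\setminus R$, the tensor product in step 2 is an unbiased estimator of the conditional state on $R\cup A$ [5]. Also,
$$\mathbf 1_Wf_\phi(b,x)=2^{N/2}\big(\langle b,x|\otimes\langle v_{b,x}|\big)|\phi\rangle .$$
Therefore
$$\mathbb E_\phi[\omega_\psi]=\mathrm{Re}\sum_R\kappa_R\,\mathbb E_b\sum_x\langle\phi|\Big(|b,x\rangle\langle b,x^{(R)}|\otimes|v_{b,x}\rangle\langle v_{b,x^{(R)}}|\Big)|\phi\rangle=\langle\mathbf 1_Wf_\phi,\,M_q\mathbf 1_Wf_\phi\rangle .$$

By Eq. (9), $M_q$ has norm at most $n^k$ on $L^2(\Omega)$. By Lemma 4, $\|f_\phi^{<d}\|_2\le\sqrt2$. Lemma 5 lets us replace $\mathbf 1_Wf_\phi$ by $f_\phi^{<d}$, which gives
$$\mathbb E_\phi[\omega_\psi]=\sum_{|P|<d}3^{-|P|}q(|P|)\,|c_P|^2+O\big(n^k(3/4)^{d/8}\big). \tag{10}$$

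The term $P=I$ equals $F$. Every other coefficient $3^{-|P|}q(|P|)$ lies in $[0,s_k]$. By Lemma 4, the corresponding $|c_P|^2$ sum to at most $1-F+2^{-d}$. Choose $K_0$ so that the error term in Eq. (10), plus $2^{-d}$, is at most $\gamma$. This proves item 2.

For item 3, average Eq. (10) over an orthonormal basis of vectors $\phi$. Each $|c_P|^2$ averages to $2^{-n}$. The number of strings of weight below $d$ is at most $\sum_P12^{d-|P|}\le12^d(5/4)^n$. Since $n\ge200d$, the averaged sum lies between $0$ and $12^d(5/8)^n\le2^{-d}$.

It remains to bound the cost. Equation (8) is a semidefinite feasibility problem of dimension $6^N$. The gap between the constants $4/\pi$ and $2$ leaves slack of order $\xi^2\ge2^{-O(n)}$, so it can be solved with $2^{O(n)}$ operations. Every other step is an explicit sum of $2^{O(n)}$ terms. ∎

## III. Random circuits

An ensemble is a state 2-design with relative error $\nu\le1$ if
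$$(1-\nu)\,\mathbb E_{\rm Haar}\,\psi^{\otimes2}\preceq\mathbb E\,\psi^{\otimes2}\preceq(1+\nu)\,\mathbb E_{\rm Haar}\,\psi^{\otimes2}.$$

**Proposition 1.** For such an ensemble,
$$p_{\rm bad}\le2\big(\nu+(8/9)^{n/2}\big)\,(n^k\ln n/\gamma)^K .$$

*Proof.* The quantity $\mathcal Z$ is the expectation of a positive operator in the state $\psi^{\otimes2}$, and its Haar average is below $2$. So $\mathbb E\Delta\le2\nu+2(8/9)^{n/2}$. Since $\Delta>0$ by Lemma 1, Markov's inequality applies. ∎

Consider a layer of Haar-random single-qubit gates followed by $s$ Haar-random two-qubit gates. The two-qubit gates are placed either in a brickwork pattern on a ring or on uniformly random pairs.

Dalzell, Hunter-Jones and Brandão [12, Theorems 1 and 2] show that in both cases $s=O(n\log(n/\nu))$ gates bring the expected collision probability within a factor $1+\nu$ of its Haar value. Heinrich et al. [13, Theorem 1] show that the output states then form a 2-design with relative error $O(\nu)$.

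Second moments do not change if each gate is drawn from a finite exact unitary 2-design. An example is a uniform Clifford gate multiplied by a gate from any fixed finite set. This gives a finite ensemble with $\ln|\mathcal C|=O(s\log n)$.

Hence, for constant $k$ and $\gamma\ge1/\mathrm{poly}(n)$, we can make $p_{\rm bad}$ smaller than any given inverse polynomial with $O(n\log n)$ gates. At $s=n\log^2n$, the scale at which hardness of learning is conjectured for brickwork circuits [2], $p_{\rm bad}$ is negligible. Taking $\delta=2^{-n}/|\mathcal C|$ in Theorem 2 gives the key sizes stated in the main text.

## IV. Lower bounds

### A. Relaxation time of the level-$m$ test

The test of Ref. [1] has operator $L=\mathbb E_U\Pi_U$, where $U$ is a uniformly random set of $m$ qubits. The operator $\Pi_U$ projects onto the span of the vectors $|z\rangle\otimes\langle z|\psi\rangle$, where $z$ ranges over computational basis states outside $U$. The second eigenvalue of $L$ is $1-1/\tau$. The following observation is in the spirit of Ref. [9, Appendix A], which treats the test of Ref. [7].

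**Proposition 2.** If $\psi$ is not a computational basis state, then $\tau\ge n/m$.

*Proof.* For some qubit $i$, the vector $(Z_i-\langle Z_i\rangle)\psi$ is nonzero. It is orthogonal to $\psi$, and $\Pi_U$ fixes it whenever $i\notin U$. So the second eigenvalue of $L$ is at least $1-m/n$. ∎

### B. Optimality among single-qubit shadows

Call a measurement of $T$ copies *oblivious* if each qubit of each copy is measured by a single-qubit POVM chosen in advance. The choice may be random, but it must be independent of the target. Post-processing may depend on the target arbitrarily.

**Theorem 3.** Let $\psi$ be drawn from a state 2-design with relative error $\nu$, and let $1\le r\le n$. There are Pauli channels $\mathcal N_\pm$ and numbers $F_\pm$, all independent of $\psi$, with the following properties.

1. $|F_+-F_-|\ge4^{-r}$. For $r=1$, $F_+=0$ and $F_-=1/3$.
2. $\mathbb E\,\big|\langle\psi|\mathcal N_\pm(\psi)|\psi\rangle-F_\pm\big|\le\nu+2^{-n}$.
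3. For any oblivious measurement of $T$ copies, the total variation distance between the outcomes for $\mathcal N_+(\psi)$ and for $\mathcal N_-(\psi)$ has expectation at most $\sqrt{T\big(\binom nr^{-1}+2\nu\big)}$.

*Proof.* Let $\mathcal E_i(\rho)=(X_i\rho X_i+Y_i\rho Y_i+Z_i\rho Z_i)/3$. The map $\Theta_i=(3\mathcal E_i-\mathrm{id})/2$ is self-adjoint. It sends each pure state of qubit $i$ to the orthogonal state. Let $\mathcal D$ be the completely depolarizing channel, and set
$$\Lambda=\mathbb E_{|R|=r}\prod_{i\in R}\Theta_i-\mathcal D .$$

Expanding the product writes $\Lambda$ as a signed combination of Pauli channels. The coefficients sum to $0$, and their absolute values sum to $2^r+1$. Grouping them by sign gives $a\Lambda=\mathcal N_+-\mathcal N_-$, where $a=2/(2^r+1)$ and $\mathcal N_\pm$ are channels.

Let $F_\pm$ be the weight of the term $\mathrm{id}$ in $\mathcal N_\pm$. One of these weights is $0$ and the other is $a2^{-r}$, which gives item 1.

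Every other term is either $\mathcal D$ or a mixture of conjugations by strings $P\ne I$. The channel $\mathcal D$ contributes fidelity $2^{-n}$. The design condition implies that the second moment is within $\nu$ of the Haar moment in trace norm, so $\mathbb E\langle P\rangle^2\le2^{-n}+\nu$. This gives item 2.

For item 3, condition on the choice of POVMs and refine them to rank one. An outcome on one copy is then a product vector $v$. Let $\mu$ be its law for the maximally mixed state. For a state $\rho$, the outcome has density $2^n\langle v|\rho|v\rangle$ with respect to $\mu$.

Let $v^{(R)}$ be $v$ with its factors in $R$ replaced by orthogonal ones, and put
$$t(v)=2^n\,\mathbb E_{|R|=r}|\langle v^{(R)}|\psi\rangle|^2 .$$
The two densities satisfy $p_+-p_-=a(t-1)$. They also satisfy $p_-\ge a$, because $\mathcal D$ has weight $a$ in $\mathcal N_-$. The relative entropy for one copy is therefore at most
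$$\mathbb E_\mu\frac{(p_+-p_-)^2}{p_-}\le\mathbb E_\mu(t-1)^2 .$$

The vectors $v^{(R)}$ are orthonormal, so the design condition gives
$$\mathbb E_\psi\,t^2\le(1+\nu)\Big(1+\binom nr^{-1}\Big),\qquad \mathbb E_\psi\,t\ge1-\nu .$$
Thus $\mathbb E_\psi(t-1)^2\le2\binom nr^{-1}+3\nu$. Relative entropy adds over the $T$ copies. Pinsker's inequality and Jensen's inequality complete the proof. ∎

**Corollary 2.** Consider oblivious measurements, success probability $2/3$ and $n\to\infty$. Let the target be drawn from a state 2-design whose relative error is a sufficiently small inverse polynomial.

(a) Ratio $3/2$ is attainable with $O(1)$ shots. Every smaller ratio requires $\Omega(n)$ shots.

(b) For each fixed $0<\alpha\le1/12$, estimating the fidelity of an arbitrary state to additive error $\alpha$ takes $n^{\Theta(\log(1/\alpha))}$ shots. The same holds for certification with ratio $1+\alpha$.

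Here the constant in $O(1)$ may depend on the two infidelities being separated, and the required design error in (b) may depend on $\alpha$.

*Proof.* The upper bounds follow from Theorem 1, Proposition 1 and Hoeffding's inequality. Take $k=0$ in (a). In (b), take the least even $k$ with $2^{-k-1}\le\alpha/3$.

For the lower bound in (a), apply Theorem 3 with $r=1$. The two states have infidelities that converge in probability to $1$ and $2/3$, and distinguishing them takes $\Omega(n)$ shots. The obstruction is also present at high fidelity. Replacing $\mathcal N_\pm$ by $(1-\lambda)\,\mathrm{id}+\lambda\mathcal N_\pm$ multiplies both infidelities by $\lambda$, and by joint convexity it does not increase the relative entropy.

For the lower bound in (b), let $r$ be the largest integer with $4^{-r}\ge3\alpha$. The limiting infidelities differ by at least $3\alpha$. So an estimator with error $\alpha$ distinguishes the two states, and so does a test with ratio $1+\alpha$. For $\nu\le n^{-r}$, Theorem 3 then forces $T=\Omega\big(\binom nr\big)$. ∎
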